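# The price of width for the Gibbs-posterior of shallow neural networks: Matching risk bounds and a critical width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bieringer, Kasieczka, Steffen and Trabs bound the risk of the (surrogate) Gibbs-posterior of a shallow ReLU network with $r$ neurons by an approximation error plus a term of order $r\log n/n$. We determine how far this term can be reduced. For uniform design on $[0,1]^d$ and uniform prior weights in $[-B,B]$, superfluous neurons have a price of exact order

$$\frac Fn\Big(1\wedge\frac rF\Big)^{d/(d-1)},\qquad F=n\wedge(nrB^4)^{d/(d+3)}.$$

This is of order $r/n$ only near one critical width. Below it, the posterior prunes the network although the prior does not promote sparsity. For $d=1$ the transition is a jump: a constant factor in the width raises the risk from at most $\log n/n$ to $n^{-2/3}$ if $B=1$, and turns an adaptive, nearly minimax procedure into an inconsistent one if $B=n$. We also identify the widths that give consistency and the width exponents that give the Hölder rate.

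## 1 Introduction

Neural networks are usually wider than the regression function requires, because the right width is unknown. Standard risk bounds for Bayesian networks with a plain product prior charge for every neuron. We ask what the posterior actually pays.

Our starting point is Bieringer et al. (2023), henceforth BKST. They study a surrogate Gibbs-posterior arising from a corrected stochastic MALA, which includes the ordinary Gibbs-posterior. For a draw $\tilde f$ from this posterior over shallow networks of width $r$, their Theorem 11 gives, with probability at least $1-\delta$,

$$\mathcal E(\tilde f)\le12\,\mathcal E_r+\frac Cn\big(r\log(rBn)+\log(2/\delta)\big).\tag{1.1}$$

Here $\mathcal E$ is the excess risk and $\mathcal E_r$ is its minimum over networks of width $r$. Accordingly, BKST tune $r$ to the smoothness, or place a prior on $r$ to obtain adaptivity. Minimax theory shows that (1.1) is nearly sharp for the best width and the worst function. It does not tell us what happens when the network is too wide.

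We prove an oracle inequality in which the posterior competes with every width $k\le r$ and pays one additional term $S_n/n$, displayed in the abstract. A lower bound shows that this term cannot be improved by more than a constant factor. Its behaviour changes at the critical width $r_*=n\wedge(nB^4)^{d/3}$.

The reason is that the posterior has two ways to neutralize superfluous neurons. It can make them cancel each other, at a cost of order $F$ in logarithmic prior mass. It can also move their kinks out of the cube, at a cost of order $r$. The second option is cheaper when $r\ll r_*$. Its cost does not depend on the required accuracy and cancels out of the posterior. The order of the prior mass therefore does not determine the risk. We have to isolate the leading term exactly and find the next one, which comes from neurons cutting off the corners of the cube.

**Related literature.** Risk bounds for shallow networks with tuned Gaussian priors are given by Tinsi and Dalalyan (2022). Adaptivity has been obtained through priors on the architecture (Polson and Ročková, 2018; Kong and Kim, 2025; Nguyen et al., 2026), and in overparametrized networks through suitably scaled heavy-tailed priors (Castillo and Egels, 2025; Agapiou et al., 2026). Those priors are designed to adapt. We keep the uniform prior of BKST and bound its risk from both sides.

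The closest results are those of Nagayasu and Watanabe (2023) and Wang and Yang (2026). For a fixed ReLU architecture, they bound the coefficient of $\log n$ in the free energy and in the risk, respectively, in terms of the smallest network representing the truth. The idea of switching off redundant units appears in the former paper. When $r$ grows with $n$, that construction alone leaves a risk term of order $r/n$. Rousseau and Mengersen (2011) discovered a related emptying effect in overfitted mixtures of fixed size.

Our reduction to the prior combines PAC-Bayes localization (Zhang, 2006; Catoni, 2007) with the prior-mass approach to lower bounds of Castillo (2008). The exponent $d/(d+3)$ reflects the known spectrum and widths of the ReLU dictionary (Bach, 2017; Siegel and Xu, 2024). Above $r_*$, our rate is the one suggested by rescaled Gaussian process priors (van der Vaart and van Zanten, 2007). The main new step is the analysis below $r_*$. Its test functions are localized versions of the ridgelets of Candès (1999).

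**Organization.** Section 2 fixes the model. Section 3 contains the main theorems, and Section 4 their consequences for the choice of width. Section 5 concludes. All proofs are in Section 6.

## 2 Surrogate Gibbs-posteriors for shallow networks

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$. The following holds throughout.

**Assumption A.**

1. $X$ is uniform on $\mathbb I=[0,1]^d$.
2. $\|f\|_\infty\le C_f/2$ for some $C_f\ge1$.
3. Given $X$, the error $\varepsilon$ is symmetric and $\mathbb E[|\varepsilon|^k\mid X]\le\frac{k!}2\sigma^2C_\varepsilon^{k-2}$ for all $k\ge2$.

This is the setting of BKST with a specified design and a margin between $f$ and the clipping level $C_f$. The excess risk is $\mathcal E(g)=\|g-f\|_{L^2(\mathbb I)}^2$.

### 2.1 Prior and posterior distribution

For $r\in\mathbb N$ and $B\ge1$, let $\Pi$ be the uniform distribution on $[-B,B]^{(d+2)r+1}$. Let $g_\theta$ be the shallow ReLU network with parameter $\theta$, and put $f_\theta=(-C_f)\vee(g_\theta\wedge C_f)$ and $\mathcal E(\theta)=\mathcal E(f_\theta)$. By homogeneity, under $\Pi$,

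$$g_\theta=Bv_0+B^2\sum_{j=1}^ra_j\phi_{\omega_j},\qquad\phi_\omega(x)=(w^\top x+v)_+\quad\text{for }\omega=(w,v).$$

Here $v_0$ and the $a_j$ are uniform on $[-1,1]$, the $\omega_j$ have the uniform law $\mu$ on $[-1,1]^{d+1}$, and all are independent.

For a batch proportion $\rho\in(0,1]$, the surrogate posterior is

$$\Pi_n(d\theta)\propto\prod_{i=1}^n\Big(e^{-\frac\lambda n(Y_i-f_\theta(X_i))^2}+1-\rho\Big)\,\Pi(d\theta).$$

The choice $\rho=1$ gives the Gibbs-posterior. We write $\tilde f=f_{\tilde\theta}$ for a draw $\tilde\theta\sim\Pi_n$, and $\bar f=\int f_\theta\,\Pi_n(d\theta)$ for the posterior mean. Probabilities refer jointly to the data and the draw.

As in BKST, $\lambda=\lambda_0n$ with a small constant $\lambda_0>0$. With $w_0=16C_f(C_\varepsilon\vee2C_f)$, we require

$$w_0\lambda_0<1,\qquad\lambda_0\Big(\frac{8(C_f^2+\sigma^2)}{1-w_0\lambda_0}+\sigma C_f+\sigma^2\Big)\le\frac18,\qquad\lambda\ge16.\tag{2.1}$$

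Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,C_f,\sigma,C_\varepsilon,\lambda_0$.

### 2.2 Effective dimension and critical width

Let $\mathcal E_k$ be the smallest excess risk of a clipped network with $k$ neurons and weights in $[-B,B]$. For $t\ge1$, define

$$A_t=\min_{0\le k\le r}\big\{t\mathcal E_k+(k+1)\log(2trB)\big\},\qquad F_t=t\wedge(trB^4)^{d/(d+3)}.$$

Thus $A_n/n$ is essentially the bound (1.1) at the best width $k\le r$. The *effective dimension* is

$$S_t=\begin{cases}F_t,&r>F_t,\\ r\,(r/F_t)^{1/(d-1)},&r\le F_t,\ d\ge2,\\0,&r\le F_t,\ d=1.\end{cases}$$

We have $r\le F_n$ exactly when $r\le r_*:=n\wedge(nB^4)^{d/3}$. For $B=1$, the values are as follows.

| | $r_*$ | $S_n/n$ for $r\le r_*$ | $S_n/n$ for $r>r_*$ |
|---|---|---|---|
| $d=1$ | $n^{1/3}$ | $0$ | $1\wedge(r/n^3)^{1/4}$ |
| $d=2$ | $n^{2/3}$ | $r^{8/5}n^{-7/5}$ | $1\wedge(r^2/n^3)^{1/5}$ |
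| $d\ge3$ | $n$ | $(r/n)^{\frac d{d-1}}\vee\frac1n(r^{d+2}/n)^{\frac d{(d-1)(d+3)}}$ | $1$ |

A neuron is *kinked* if $w^\top x+v$ takes both signs on $\mathbb I$. Otherwise it is affine on $\mathbb I$. Let $K(\theta)$ be the number of kinked neurons. Let $q=q(d)\in(0,1)$ be the prior probability that a neuron is not kinked.

## 3 Oracle inequality and lower bound

Fix a sufficiently large constant $\kappa>1$. We call $r$ *subcritical* if $r\le r_*/\kappa$ and *supercritical* if $r\ge\kappa r_*$. For $d\ge2$, Theorems 1 and 2 cover every width. For $d=1$, they assume that $r$ is subcritical or supercritical.

### 3.1 Oracle inequality

**Theorem 1 (Oracle inequality).** For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathcal E(\tilde f)\le\frac Cn\big(S_n+A_n+\log(2/\delta)\big).$$

The same holds for $\bar f$. With $F_n$ in place of $S_n$, both bounds hold for all $d$ and $r$.

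Since $S_n\le r$, the choice $k=r$ in $A_n$ recovers (1.1) up to constants. The ratio $S_n/r$ decreases polynomially as $r/r_*$ tends to zero or to infinity.

### 3.2 Lower bound

**Theorem 2 (Matching lower bound).** For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathcal E(\tilde f)\ge c\,\frac{S_n}n-\frac Cn\big(A_n+\log(2/\delta)\big).$$

The bound applies to each individual $f$. Whenever $S_n$ exceeds a sufficiently large multiple of $A_n$, the two theorems give $\mathcal E(\tilde f)\asymp S_n/n$ with probability at least $1-4e^{-cS_n}$.

**Example (A jump in dimension one).** Let $d=B=1$ and let $f$ be a fixed network, for instance $f=0$. Then $A_n\lesssim\log n$ for polynomial widths. With probability tending to one,

$$\mathcal E(\tilde f)\lesssim\frac{\log n}n\quad\text{for }r=\lfloor n^{1/3}/\kappa\rfloor,\qquad\mathcal E(\tilde f)\asymp n^{-2/3}\quad\text{for }r=\lceil\kappa n^{1/3}\rceil.$$

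At the second width, (1.1) is sharp up to its logarithm. At the first, it is too large by a factor of order at least $n^{1/3}$.

### 3.3 Pruning

Under the prior, about $(1-q)r$ neurons are kinked. Below the critical width, $S_n$ counts the superfluous ones that survive in the posterior.

**Theorem 3 (Number of kinked neurons).** Let $\delta\in(0,1)$ and $A=A_n+\log(2/\delta)$. With probability at least $1-\delta$:

1. If $r$ is subcritical, then $cS_n-CA\le K(\tilde\theta)\le C(S_n+A)$.
2. If $r$ is supercritical, then $K(\tilde\theta)\ge cr-CA$.

## 4 Application to the choice of the network width

### 4.1 Consistency and rates of convergence

The bound (1.1) becomes uninformative once $r\log n\gtrsim n$. The true threshold for consistency is larger, and polynomially so for $d\le2$.

**Corollary 4 (Consistency).** Fix $f$. Let $B=1$, $r\to\infty$ and $\log r=o(n)$. Then $\mathcal E(\tilde f)\to0$ in probability if and only if $r=o(n^{1\vee(3/d)})$.

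Let $\mathcal C^\beta$ consist of the functions with $\beta$-Hölder norm at most $C_0$ and $\|f\|_\infty\le C_f/2$. Put

$$\Psi_n=\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+d}},\qquad\gamma_-=\frac d{2\beta+d},\qquad\gamma_+=\gamma_-+\frac1{2\beta+d}\min\Big\{\frac{2\beta+d-3}{d+2},\frac{2\beta}d\Big\}.$$

Up to its logarithm, $\Psi_n$ is the minimax rate (Stone, 1982). BKST use the width $n^{\gamma_-}$. In the remaining results of this section, constants may also depend on $\beta,C_0,\gamma$.

**Corollary 5 (Admissible widths).** Let $B=1$, $0\vee\frac{3-d}2<\beta<\frac{d+3}2$ and $r=\lceil n^\gamma\rceil$.

1. If $\gamma_-\le\gamma<\gamma_+$, then $\mathcal E(\tilde f)$ and $\mathcal E(\bar f)$ are $O_{\mathbb P}(\Psi_n)$ uniformly over $\mathcal C^\beta$.
2. If $\gamma>\gamma_+$, there is $\eta>0$ such that $\mathbb P(\mathcal E(\tilde f)\ge n^\eta\Psi_n)\to1$ for every $f\in\mathcal C^\beta$.

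The rate $\Psi_n$ has a smaller power of $\log n$ than the bound of BKST. In dimension one, this power cannot be lowered further.

**Proposition 6 (The logarithm is necessary).** Let $d=B=1$, $1<\beta<2$ and $r=\lceil n^\gamma\rceil$ with $\gamma_-\le\gamma<\gamma_+=1/3$. There are $f_n\in\mathcal C^\beta$ under which $\mathbb P(\mathcal E(\tilde f)\ge c\Psi_n)\to1$.

### 4.2 Adaptation with a fixed width

By Corollary 5, a single width can serve an interval of smoothness levels. In dimension one, a large weight bound gives the whole range $0<\beta<2$.

**Corollary 7 (Adaptation or inconsistency).** Let $d=1$ and $B=n$.

1. For $r=\lfloor n/\kappa\rfloor$ and every $\beta\in(0,2)$, both $\mathcal E(\tilde f)$ and $\mathcal E(\bar f)$ are $O_{\mathbb P}(\Psi_n)$ uniformly over $\mathcal C^\beta$.
2. For $r=\lceil\kappa n\rceil$ and every fixed $f$, we have $\mathbb P(\mathcal E(\tilde f)\ge c)\to1$.

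## 5 Conclusion

For uniform design, the parameter count in (1.1) can be replaced by the oracle complexity $A_n$ plus the effective dimension $S_n$, and the latter term is unimprovable. Below the critical width, the uniform prior selects a model by itself.

Our lower bounds concern posterior draws, and hence contraction rates. We prove no lower bound for the posterior mean, and we locate the one-dimensional jump only up to a constant factor. Deep networks, and the time a Markov chain needs to find the pruned configurations, are not treated.

## 6 Proofs

Section 6.1 reduces the theorems to estimates of

$$Z(t,z)=\int z^{K(\theta)}e^{-t\mathcal E(\theta)}\,\Pi(d\theta),\qquad Z(t)=Z(t,1).$$

These estimates are collected in Proposition 9, from which Section 6.2 derives the theorems. The proposition is proved in Sections 6.3 and 6.4. Section 6.5 treats the applications. The geometric lemma used in Section 6.4 is proved in Section 6.6.

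### 6.1 A localized PAC-Bayes bound

Write

$$L(\theta)=\prod_{i=1}^n\frac{e^{-\frac\lambda n(Y_i-f_\theta(X_i))^2}+1-\rho}{e^{-\frac\lambda n\varepsilon_i^2}+1-\rho}.$$

Under Assumption A and (2.1), the compatibility result of BKST (Proposition 17) gives, for every $\theta$ and $\rho$,

$$\mathbb E[L(\theta)]\le e^{-\lambda\mathcal E(\theta)/8},\qquad\mathbb E[1/L(\theta)]\le e^{9\lambda\mathcal E(\theta)/8}.\tag{6.1}$$

**Lemma 8.** For any $t,z>0$, with probability at least $1-\delta$,

$$K(\tilde\theta)\log z+\Big(\frac\lambda8-t\Big)\mathcal E(\tilde f)\le\log\frac{Z(t,z)}{Z(2\lambda)}+2\log\frac1\delta.$$

For $z=1$ and $t<\lambda/8$, this also holds with $\bar f$ in place of $\tilde f$.

*Proof.* Cauchy–Schwarz gives $Z(2\lambda)^2\le\int L\,d\Pi\cdot\int L^{-1}e^{-4\lambda\mathcal E}d\Pi$. By (6.1), the last integral has expectation at most $Z(2\lambda)$. Hence $\mathbb E[(\int L\,d\Pi)^{-1}]\le1/Z(2\lambda)$.

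For $W=z^Ke^{(\lambda/8-t)\mathcal E}$, (6.1) also gives $\mathbb E\int WL\,d\Pi\le Z(t,z)$. Applying Cauchy–Schwarz again,

$$\mathbb E\sqrt{W(\tilde\theta)}\le\mathbb E\Big(\int W\,d\Pi_n\Big)^{1/2}\le\Big(\frac{Z(t,z)}{Z(2\lambda)}\Big)^{1/2}.$$

Markov's inequality proves the first claim. For the second, use $e^{(\lambda/8-t)\mathcal E(\bar f)}\le\int W\,d\Pi_n$, which follows from Jensen's inequality. ∎

**Proposition 9.** Let $t\ge1$.

(a) $\log Z(t)\ge-C(F_t+A_t)$.

(b) If $r\ge F_t$, then $\log Z(t)\le-cF_t+C$.

(c) If $r\le F_t$, then $\log Z(t)\ge r\log q+cS_t-CA_t$.

(d) Let $r\le F_t$. Suppose $0<z\le e$ if $d\ge2$, and $0<z\le cF_t/r$ if $d=1$. Then

$$\log Z(t,z)\le r\log q+C\big(zS_t+\log(2trB)\big).$$

### 6.2 Proofs of Theorems 1–3

For $M\ge1$, we have $M^{1/4}F_t\le F_{Mt}\le MF_t$. Multiplying $t$ by a constant changes $A_t$ by at most a constant factor. For $d\ge2$, the same holds for $S_t=F_t\wedge r(r/F_t)^{1/(d-1)}$. Also $A_t\ge\log(2trB)$.

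Finally, $r/F_n\le\kappa^{-3/(d+3)}$ for subcritical widths, and $r/F_n\ge\kappa^{3/(d+3)}$ for supercritical widths. The constant $\kappa$ is chosen last.

*Proof of Theorem 1.* Apply Lemma 8 with $z=1$ and $t=\lambda/16$. Since $Z(t)\le1$, part (a) gives the bound with $F_n$. This settles the cases $d\ge2$ with $r>F_t$, and $d=1$ with $r$ supercritical. In the remaining cases, the terms $r\log q$ in (c) and (d) cancel, leaving

$$\log\frac{Z(t)}{Z(2\lambda)}\lesssim S_n+A_n.\qquad∎$$

*Proof of Theorem 2.* Put $t_i=2\lambda M^i$ for $i=0,1,2$, where $M$ is a large constant. If $r\ge F_{t_1}$, then (a) and (b) give

$$\log\frac{Z(t_0)}{Z(t_1)}\ge(cM^{1/4}-C)F_{t_0}-CA_{t_0}.$$

If $r<F_{t_1}$ and $d\ge2$, then (c) and (d) give

$$\log\frac{Z(t_1)}{Z(t_2)}\ge\big(c-CM^{-1/(4(d-1))}\big)S_{t_1}-CA_{t_2}.$$

Fix $M$ so that both brackets are positive. For $d=1$, supercritical widths fall under the first case when $\kappa$ is large, and the theorem is trivial for subcritical widths. Since $Z$ is nonincreasing, both cases yield $\log(Z(t_0)/Z(t_2))\ge cS_n-CA_n$. Now apply Lemma 8 with $z=1$ and $t=t_2$. ∎

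*Proof of Theorem 3.* Use Lemma 8 with $t=\lambda/8$. For subcritical widths and $z\le e$, parts (c) and (d) give

$$\log\frac{Z(t,z)}{Z(2\lambda)}\le(Cz-c)S_n+CA_n.$$

Taking $z=e$ gives the upper bound. Taking a constant $z<1$ with $Cz\le c/2$ gives the lower bound. A union bound combines them.

For supercritical widths, $Z(t,e^{-1})\le(q+(1-q)/e)^r=e^{-cr}$. Combine this with (a) and $F_n\le\kappa^{-3/(d+3)}r$. ∎

### 6.3 Proof of Proposition 9(a) and (c)

**Step 1: fitting the oracle.** Let $k$ attain $A_t$, and let $g^*$ be a network whose clipped version $f^*$ attains $\mathcal E_k$. Require the output bias and the parameters of the first $k$ neurons to lie within $((2d+3)trB)^{-1}$ of those of $g^*$. This event has prior probability at least $e^{-C(k+1)\log(2trB)}$. On it, this part of the network is uniformly within $1/t$ of $g^*$.

With $G=\sum_{j>k}a_j\phi_{\omega_j}$, we then have

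$$|f_\theta-f|\le|f^*-f|+1/t+(B^2|G|\wedge2C_f).$$

By independence,

$$Z(t)\ge e^{-CA_t}\,\mathbb E\,e^{-T},\qquad T=3t\int_{\mathbb I}(B^4G^2\wedge4C_f^2).\tag{6.2}$$

**Step 2: integrating the output weights.** Fix the $\omega_j$, $j>k$. Suppose at most $J$ of them are kinked, and all the kinked ones vanish on $\mathbb I\setminus[0,h]^d$, where $h\le1$. We claim that

$$-\log\mathbb E_ae^{-T}\lesssim\log(2trB)+\Big(th^d\wedge(tB^4Jh^{d+2})^{\frac d{d+3}}\Big).\tag{6.3}$$

We use a peakedness comparison as in Kanter (1977). The function $a\mapsto e^{-3tB^4\|G\|^2}$ is even and log-concave. By Prékopa's theorem (1973), marginals of log-concave functions are log-concave. Integrating all but one coordinate against symmetric log-concave laws therefore leaves a nonincreasing function of $|a_j|$. Moreover, $|a_j|$ is stochastically smaller than the modulus of a standard normal variable. Replacing the $a_j$ by standard normals one at a time gives

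$$\mathbb E_ae^{-T}\ge\mathbb E_ae^{-3tB^4\|G\|^2}\ge\prod_i(1+6tB^4\tau_i)^{-1/2},$$

where $\tau_1\ge\tau_2\ge\dots$ are the eigenvalues of $\sum_{j>k}\phi_{\omega_j}\otimes\phi_{\omega_j}$ on $L^2(\mathbb I)$.

Divide $[0,h]^d$ into $m^d$ congruent cells. Let $V$ consist of the functions that are affine on each cell and on the rest of $\mathbb I$. Then $\dim V\le2(d+1)m^d$, and $V$ contains the affine neurons. A hyperplane meets $O(m^{d-1})$ cells, and on these its neuron is $O(h/m)$. Thus

$$\sum_{i>\dim V}\tau_i\le\sum_{j>k}\operatorname{dist}(\phi_{\omega_j},V)^2\lesssim Jh^{d+2}m^{-3}.$$

It follows that $\tau_i\lesssim Jh^{d+2}i^{-(d+3)/d}$ for $i\ge4(d+1)$. The other eigenvalues are $O(r)$. Comparison with an integral gives $\sum_{i\ge1}\log(1+yi^{-(d+3)/d})\lesssim y^{d/(d+3)}$ for all $y\ge0$. This proves (6.3) with the second term of the minimum.

For the first term, use $T\le12C_f^2th^d+3tB^4\|G_0\|^2$, where $G_0$ collects the affine neurons, and apply the same calculation with $J=0$.

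**Step 3: choosing the hidden weights.** Part (a) follows with $h=1$ and $J=r$. For (c) with $d=1$, require all remaining neurons to be affine. This has probability at least $q^r$.

For $d\ge2$, let $\Omega_h=[-1,-\frac12]^d\times(0,h/2)$. These neurons are kinked and vanish on $\mathbb I\setminus[0,h]^d$, and $\mu(\Omega_h)=4^{-d-1}h$. The probability that every remaining neuron is affine or lies in $\Omega_h$ is at least

$$(q+4^{-d-1}h)^r\ge q^re^{4^{-d-1}rh}.$$

Conditionally on this event, Markov's inequality shows that with probability at least $1/2$, at most $J=Crh$ of them are kinked. By (6.2) and (6.3),

$$\log Z(t)\ge r\log q+4^{-d-1}rh-CF_th^d-CA_t.$$

Take $h=\eta(r/F_t)^{1/(d-1)}$. Then $rh=\eta S_t$ and $F_th^d=\eta^dS_t$, so a small constant $\eta$ proves (c). ∎

### 6.4 Proof of Proposition 9(b) and (d)

Abbreviate $F=F_t$.

**Reduction to a determinant.** Assumption A implies

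$$(f_\theta-f)^2\ge\tfrac14\big(1-e^{-(g_\theta-f)^2}\big).$$

Let $\mathcal P$ be an auxiliary Poisson process of intensity $t/4$ on $\mathbb I$. Its Laplace functional gives

$$e^{-t\mathcal E(\theta)}\le\Lambda(g_\theta-f),\qquad\Lambda(g):=\exp\Big(-\frac t4\int_{\mathbb I}(1-e^{-g^2})\Big)=\mathbb E\exp\Big(-\sum_{x\in\mathcal P}g(x)^2\Big).\tag{6.4}$$

In the rest of this subsection, functions are viewed as vectors in $\mathbb R^{\mathcal P}$, and $\operatorname{dist}$ is the Euclidean distance there.

For functions $\phi_1,\dots,\phi_j$ and independent standard normals $\zeta_i$, put

$$\Gamma_j=\tfrac23B^4\sum_{i\le j}\zeta_i^2\phi_i\phi_i^\top,\qquad D_j=\log\det(I+\Gamma_j).$$

For every fixed measurable function $g$, we claim

$$\mathbb E_a\Lambda\Big(g+B^2\sum_{i\le j}a_i\phi_i\Big)\le\mathbb E_{\mathcal P,\zeta}\,e^{-D_j/2}.\tag{6.5}$$

Indeed, write $e^{-|y|^2}=\mathbb E e^{\mathrm i\sqrt2\xi^\top y}$ with $\xi$ standard normal in $\mathbb R^{\mathcal P}$. Integrate over the $a_i$, take absolute values, and use

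$$\Big|\frac{\sin y}y\Big|\le(1+y^2/3)^{-1/2}=\mathbb Ee^{-\zeta_1^2y^2/6}.$$

This inequality is equivalent to $\sin^{-2}y\ge y^{-2}+1/3$. It follows from the positive Laurent coefficients of $\sin^{-2}$ for $|y|<\pi$, and is immediate otherwise. The remaining Gaussian integral in $\xi$ equals $e^{-D_j/2}$, proving (6.5).

Let $V_j$ be spanned by the eigenvectors of $\Gamma_j$ with eigenvalue at least one. Then $V_j\subseteq\operatorname{span}(\phi_1,\dots,\phi_j)$ and $\dim V_j\le D_j/\log2$. The rank-one determinant formula yields

$$e^{D_j-D_{j-1}}\ge1+\tfrac13B^4\zeta_j^2\operatorname{dist}(\phi_j,V_{j-1})^2.\tag{6.6}$$

**Few neurons lie near a given subspace.** For $H=(u,b)\in\mathbb S^{d-1}\times\mathbb R$, let $\phi_H(x)=(u^\top x-b)_+$. Let $\nu$ be the product of surface measure and Lebesgue measure, using counting measure on $\mathbb S^0$. In the coordinates $\omega=(Ru,-Rb)$,

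$$\phi_\omega=R\phi_H,\qquad d\omega=R^d\,dR\,d\nu(H).\tag{6.7}$$

For a cube $U$ with side $s$ and centre $x_U$, put $\mathcal H_U=\{H:|b-u^\top x_U|\le s/4\}$. Then $\nu(\mathcal H_U)\asymp s$.

**Lemma 10.** Let $U\subseteq\mathbb I$ be a cube of side $s$, and let $m\in\mathbb N$. There is a sum $N_U$ of independent indicators, determined by $\mathcal P$, with

$$\mathbb EN_U\le(d+1)m^de^{-ct(s/m)^d},$$

such that for every subspace $V\subseteq\mathbb R^{\mathcal P}$ and every $y>0$,

$$\nu\big\{H\in\mathcal H_U:\operatorname{dist}(\phi_H,V)\le\sqrt t\,s^{1+d/2}y\big\}\le Cs(1+\dim V+N_U)(y^{2d/3}+m^{-d}).$$

In particular, $\mathbb Ee^{N_U}\le e^{2\mathbb EN_U}$.

*Proof of (b).* Apply Lemma 10 with $U=\mathbb I$ and $y=m^{-3/2}$. There is a constant $\eta\in(0,1)$ such that its bound is at most $\nu(\mathcal H_U)/2$ whenever $1+\dim V+N_U\le3\eta m^d$.

Set $m=\lfloor(\eta'F)^{1/d}\rfloor$. Since $t\ge F$, a small constant $\eta'\le1$ ensures $\mathbb EN_U\le\eta m^d/4$. We may assume $\eta m^d\ge1$, since otherwise $F$ is bounded and (b) is trivial. Then $m^d\asymp F$ and $\mathbb P(N_U>\eta m^d)\le e^{-\eta m^d/2}$.

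Reveal $\phi_j=\phi_{\omega_j}$ and $\zeta_j$ successively. Suppose $N_U\le\eta m^d$ and $D_{j-1}\le\eta m^d\log2$. If $H\in\mathcal H_U$ and $R\in[1/(2\sqrt d),1/\sqrt d]$, then $\omega\in[-1,1]^{d+1}$. By (6.7), with conditional probability at least $c$ we therefore have $|\zeta_j|\ge1$ and

$$B^4\operatorname{dist}(\phi_j,V_{j-1})^2\gtrsim B^4tm^{-3}\ge B^4tF^{-3/d}\ge F/r.$$

Since $F/r\le1$, (6.6) bounds the conditional expectation of $e^{-(D_j-D_{j-1})/2}$ by $1-cF/r$. The $D_j$ are nondecreasing, so (6.4) and (6.5) give

$$Z(t)\le\mathbb Ee^{-D_r/2}\le e^{-\eta m^d/2}+2^{-\eta m^d/2}+(1-cF/r)^r\le3e^{-c'F}.\qquad∎$$

*Proof of (d) for $d\ge2$.* Put $S=S_t\vee1$ and $h=(S/F)^{1/d}\le1$. Then

$$rh\le S,\qquad th^d\ge S,\qquad tB^4h^{d+2}\ge S^{3/d}.\tag{6.8}$$

The first relation is an equality if $S_t\ge1$, and follows from $r^d<F$ otherwise. The second uses $t\ge F$. The third follows from the first and $tB^4\ge F^{1+3/d}/r$.

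**Step 1: covering the kinks.** Consider the cubes $U\subseteq\mathbb I$ that share a vertex with $\mathbb I$ and have side $s=\alpha^i$, $i\ge0$, where $\alpha=1-1/(2\sqrt d)$.

An affine function attains its extrema on $\mathbb I$ at opposite vertices. Hence the hyperplane of a kinked neuron meets an open main diagonal. Up to reflections, it contains $(y,\dots,y)$ for some $y\in(0,1/2]$. If $\alpha s<2y\le s$, this point is within $s/4$ of the centre of $[0,s]^d$. Thus the sets $\mathcal H_U$ cover all kinked $H$.

For the finitely many cubes with $s\ge h$, apply Lemma 10 with

$$m=\big\lceil(S(s/h)^{3/2})^{1/d}\big\rceil.$$

By (6.8), $\mathbb EN_U\lesssim S(s/h)^{3/2}e^{-c(s/h)^{1/2}}$, so $\sum_U\mathbb EN_U\lesssim S$. Consequently, $N=\max_UN_U$ satisfies

$$\mathbb Ee^N\le1+\sum_U(\mathbb Ee^{N_U}-1)\le\prod_U\mathbb Ee^{N_U}\le e^{CS}.\tag{6.9}$$

**Step 2: the contribution of one neuron.** Fix $\mathcal P$ and a subspace $V$ with $\dim V\le j$. Write $\Delta(H)=B^2\operatorname{dist}(\phi_H,V)$. For $x\ge1$, set

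$$s_*=hx^{1/2}\Big(\frac{S+j+N}S\Big)^{2/3}.$$

The sets $\mathcal H_U$ with $s\le s_*$ have total measure $O(s_*)$. For $s>s_*$, use Lemma 10 with $y^2=x^2/(tB^4s^{d+2})$. Since $d\ge2$ and $x^{1/2}h/s\le1$, (6.8) gives

$$y^{2d/3}+m^{-d}\le\frac{(x^{1/2}h/s)^{4d/3}+(h/s)^{3/2}}S\le\frac2S\big(x^{1/2}h/s\big)^{3/2}.$$

Such a cube therefore contributes $O(s(s_*/s)^{3/2})$. Summing the geometric series gives $\nu\{H\text{ kinked}:\Delta(H)\le x\}\lesssim s_*$. Hence

$$\int_{\text{kinked}}(1\wedge\Delta^{-3/4})\,d\nu=\frac34\int_1^\infty x^{-7/4}\,\nu\{H\text{ kinked}:\Delta\le x\}\,dx\lesssim h\Big(\frac{S+j+N}S\Big)^{2/3}.$$

We also have

$$(1+\zeta^2R^2\Delta^2/3)^{-1/2}\lesssim(1+|\zeta R|^{-3/4})(1\wedge\Delta^{-3/4}).\tag{6.10}$$

The first factor on the right is integrable against the normal law of $\zeta$ and $R^d\,dR$ on $[0,\sqrt d]$. By (6.6) and (6.7), for $i\le j$ and any values of the earlier neurons and normals,

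$$\int_{\text{kinked}}\mathbb E_{\zeta_i}e^{-(D_i-D_{i-1})/2}\,\mu(d\omega_i)\le p_j:=Ch\Big(\frac{S+j+N}S\Big)^{2/3}.$$

**Step 3: summing over the number of kinked neurons.** Condition on the output bias and the affine neurons, and apply (6.5) to the kinked ones. Integrating these in reverse order gives

$$Z(t,z)\le\mathbb E\sum_{j=0}^r\binom rjq^{r-j}(zp_j)^j\le q^r\,\mathbb E\sum_{j\ge0}\frac{(zrp_j/q)^j}{j!}.$$

Since $rh\le S$ and the power $2/3$ is sublinear, $rp_j/q\le CS+(j+N)/(4e^2)$. Put $\Xi=z(CS+N/(4e^2))$. For $z\le e$, the $j$th summand is at most

$$\frac{(\Xi+j/(4e))^j}{j!}\le\frac{(2\Xi)^j}{j!}+2^{-j}.$$

By Jensen's inequality and (6.9),

$$Z(t,z)\le3q^r\,\mathbb Ee^{2\Xi}\le3q^re^{CzS}.\qquad∎$$

*Proof of (d) for $d=1$.* A kinked neuron differs from $|w|(x-b)_+$ by an affine function, where $b=-v/w\in(0,1)$. In the coordinates $(w,b)$, the measure $\mu$ has density $|w|/4$. With $j$ kinked neurons, we can thus write

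$$g_\theta=l_\theta+B^2\sum_{i\le j}a_i\phi_i,\qquad\phi_i(x)=|w_i|(x-b_i)_+,$$

where $l_\theta$ is affine with coefficients bounded by $2rB^2$.

Choose a $1/t$-net $\mathcal L$ of these affine functions in the supremum norm, with $|\mathcal L|\le(CtrB^2)^2$. Since $y\mapsto1-e^{-y^2}$ is $1$-Lipschitz,

$$e^{-t\mathcal E(\theta)}\le e\sum_{l\in\mathcal L}\Lambda\Big(l-f+B^2\sum_{i\le j}a_i\phi_i\Big).$$

Apply (6.5) to each term, ordering the knots as $1=b_0>b_1>\dots>b_j>0$. The functions $\phi_1,\dots,\phi_{i-1}$ vanish on $(b_i,b_{i-1})$, so

$$\operatorname{dist}(\phi_i,V_{i-1})^2\ge w_i^2\sum_{x\in\mathcal P\cap(b_i,b_{i-1})}(x-b_i)^2.$$

Given the knots, these sums are independent. Let $y=b_{i-1}-b_i$. Counting points in the right half of the interval shows that the sum is at least $ty^3/64$, except with probability at most $e^{-ty/64}$.

Use (6.6) and (6.10), and integrate over $\mathcal P$, the $\zeta_i$ and the $w_i$. The result is bounded by a product over the gaps $y$, with factors

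$$p(y)=C\Big(e^{-ty/64}+\big(1\wedge(tB^4y^3)^{-3/8}\big)\Big).$$

Since $r\le F$ implies $F^3\le tB^4$,

$$\int_0^\infty p(y)\,dy\lesssim t^{-1}+(tB^4)^{-1/3}\le2/F.$$

There are $j!$ orderings of the knots. Therefore, for $z\le cF/r$,

$$Z(t,z)\le e|\mathcal L|\sum_{j=0}^r\binom rjj!\,q^{r-j}(Cz/F)^j\le2e|\mathcal L|\,q^r.\qquad∎$$

### 6.5 Proofs for Section 4

We use Lemma 10 of BKST, which rests on Yang and Zhou (2024). For $0<\beta<(d+3)/2$, every function in a $\beta$-Hölder ball is within $Ck^{-\beta/d}$, in supremum norm, of a network with $k$ neurons and weights bounded by $1\vee k^{(3-d-2\beta)/(2d)}$.

Taking $k=\lceil(n/\log n)^{\gamma_-}\rceil$ gives $A_n\lesssim n\Psi_n$ on $\mathcal C^\beta$ in Corollaries 5 and 7. Taking $\beta=1$ and using the density of Lipschitz functions shows that $\mathcal E_k\to0$ for every fixed $f$, already for $B=1$. Thus $A_n=o(n)$ in Corollaries 4 and 7.

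*Proof of Corollary 4.* Suppose $r=o(n^{1\vee(3/d)})$. Then $F_n=o(n)$ for $d\le2$, and $S_n\le r=o(n)$ for $d\ge3$. Theorem 1 gives consistency. Otherwise, $r\gtrsim n^{1\vee(3/d)}$ along a subsequence. There $S_n\gtrsim n$, and Theorem 2 gives inconsistency. ∎

*Proof of Corollary 5.* The assumptions imply $\gamma_-<1\wedge d/3$. For $d=1$, the width is eventually subcritical if $\gamma<1/3$. If $\gamma>1/3$, it is eventually supercritical and $S_n\ge n^{1/3}$.

For $d\ge2$, $S_n$ is nondecreasing in $r$, and for $r\le r_*$,

$$S_n=(r^d/n)^{\frac1{d-1}}\vee(r^{d+2}/n)^{\frac d{(d-1)(d+3)}}.$$

This equals $n^{\gamma_-}$ at $r=n^{\gamma_+}$, which is polynomially smaller than $r_*$.

In all dimensions, therefore, $S_n\lesssim n^{\gamma_-}$ for $\gamma<\gamma_+$, whereas $S_n\ge n^{\gamma_-+2\eta}$ for some $\eta>0$ when $\gamma>\gamma_+$. Apply Theorems 1 and 2. ∎

*Proof of Proposition 6.* Let $J=\lceil M(n/\log n)^{1/(2\beta+1)}\rceil$ and $f_n(x)=c_1J^{-\beta}\sin(2\pi Jx)$. A small constant $c_1\le1$ ensures $f_n\in\mathcal C^\beta$. The zero network gives

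$$A_n\le M^{-(2\beta+1)}J\log n+\log(2nr).$$

For large $n$, Proposition 9(d) applies with $t=\lambda/8$ and $z=n^{(1-3\gamma)/5}$. Together with part (c) and Lemma 8, it gives $K(\tilde\theta)\lesssim A_n/\log n$ with probability at least $1-1/n$. For a large constant $M$, this implies $K(\tilde\theta)\le J/2$.

On at least $J/2$ periods of $f_n$, the function $g_{\tilde\theta}$ is then affine, so $\tilde f$ is monotone. The function $\sin(2\pi\cdot)$ has positive $L^2([0,1])$-distance from the monotone functions. Hence $\mathcal E(\tilde f)\gtrsim J^{-2\beta}\asymp\Psi_n$. ∎

*Proof of Corollary 7.* Here $r_*=n$. The first width is subcritical with $S_n=0$, and the second is supercritical with $S_n=n$. Apply Theorems 1 and 2. ∎

### 6.6 Proofs of the auxiliary results

It remains to prove Lemma 10. We first establish its continuous counterpart.

**Lemma 11.** Let $U$ be a cube of side $s$, and let $V\subseteq L^2(U)$ be a subspace of dimension at most $k$, where $k\ge1$. For all $y>0$,

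$$\nu\big\{H\in\mathcal H_U:\operatorname{dist}_{L^2(U)}(\phi_H,V)\le s^{1+d/2}y\big\}\le Csk\,y^{2d/3}.$$

*Proof.* By translation and scaling, assume $U=[-2,2]^d$, so that $\mathcal H_U=\{|b|\le1\}$. Choose a smooth radial function $\chi\ge0$ that is supported in the ball of radius $2$ and equals one on the ball of radius $3/2$. Its integral $\chi_1(b)$ over $\{u^\top x=b\}$ is smooth, independent of $u$, and bounded away from zero for $|b|\le1$.

Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi^{(d)}(0)=1$, and put $\psi=\varphi^{(d+2)}$. Then

$$\int x_+\psi(x)\,dx=1,\qquad|\hat\psi(x)|^2x^{1-d}\lesssim1\wedge x^4\quad(x>0).$$

Define $\psi_H(x)=\ell^{-2}\chi(x)\psi((u^\top x-b)/\ell)$. For $H\in\mathcal H_U$ and $0<\ell\le\ell_0$, with a small constant $\ell_0$,

$$\|\psi_H\|\lesssim\ell^{-3/2},\qquad\langle\phi_H,\psi_H\rangle=\int x_+\psi(x)\chi_1(b+\ell x)\,dx\ge c.\tag{6.11}$$

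For $g\in L^2(U)$, Plancherel's identity in $b$, the Fourier slice formula and polar coordinates give

$$\begin{aligned}\int\langle g,\psi_H\rangle^2\,d\nu(H)&=\frac1{\pi\ell^2}\int_{\mathbb R^d}|\widehat{\chi g}(\xi)|^2\,|\hat\psi(\ell|\xi|)|^2\,|\xi|^{1-d}\,d\xi\\&\lesssim\ell^{d-3}\int_{\mathbb R^d}|\widehat{\chi g}(\xi)|^2\big(1\wedge\ell^4|\xi|^4\big)\,d\xi.\end{aligned}\tag{6.12}$$

In particular, the left side is $O(\ell^{d-3}\|g\|^2)$.

For $H'\in\mathcal H_U$, write $\phi_{H'}=g_1+g_2$, where $g_2$ is obtained by replacing the profile $x_+$ by $(x+\ell)^2/(4\ell)$ on $[-\ell,\ell]$. Then $\|\chi g_1\|^2\lesssim\ell^3$, and the Laplacian of $\chi g_2$ has squared norm $O(\ell^{-1})$. Thus (6.12) yields

$$\int\langle\phi_{H'},\psi_H\rangle^2\,d\nu(H)\lesssim\ell^d.\tag{6.13}$$

Let $E=\{H\in\mathcal H_U:\operatorname{dist}_{L^2(U)}(\phi_H,V)\le\eta\ell^{3/2}\}$, and let $P$ be the orthogonal projection onto $V$. Consider the kernel $T(H,H')=\langle P\phi_{H'},\psi_H\rangle$ on $E\times E$. For a small constant $\eta$, (6.11) gives $T(H,H)\ge c/2$. By (6.12) and (6.13), $\int_ET(H,H')^2\,d\nu(H)\lesssim\ell^d$ for every $H'\in E$.

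The associated operator has rank at most $k$, so its squared trace is at most $k$ times its squared Hilbert–Schmidt norm. Therefore

$$\nu(E)^2\lesssim\Big(\int_ET(H,H)\,d\nu\Big)^2\le k\iint_{E^2}T^2\,d\nu\,d\nu\lesssim k\,\nu(E)\,\ell^d.$$

Taking $\ell\asymp y^{2/3}$ proves the claim for $y$ below a constant. For larger $y$, it follows from $\nu(\mathcal H_U)\lesssim1$. ∎

*Proof of Lemma 10.* In the unit cube, fix $d+1$ small disjoint closed cubes such that any selection of one point from each is affinely independent. By compactness, the supremum norm of an affine function on the unit cube is at most $C$ times its largest absolute value at such points.

Divide $U$ into $m^d$ congruent cells and copy this configuration into each cell. Call a cell *good* if each of its small cubes contains at least half the expected number of points of $\mathcal P$. Let $N_U$ count the other cells. These events are independent across cells, and the Poisson lower-tail bound gives the stated estimate for $\mathbb EN_U$.

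Define a linear map $Q:\mathbb R^{\mathcal P}\to L^2(U)$ as follows. On a bad cell, $Qv=0$. On a good cell, $Qv$ is the affine function that, for each small cube, takes the average of the entries of $v$ in that cube at the barycentre of its points. The map reproduces affine functions on good cells. Each average involves at least $ct(s/m)^d$ points, so

$$\|Qv\|_{L^2(U)}\lesssim t^{-1/2}|v|.$$

Let $W$ consist of the functions that are affine on each bad cell and zero elsewhere. Then $\dim W\le(d+1)N_U$.

The function $\phi_H$ is affine on all but $O(m^{d-1})$ cells. On those exceptional cells, both $\phi_H$ and $Q\phi_H$ are $O(s/m)$. Hence $\phi_H-Q\phi_H$ is within $Cs^{1+d/2}m^{-3/2}$ of $W$ in $L^2(U)$, and

$$\operatorname{dist}_{L^2(U)}(\phi_H,QV+W)\lesssim t^{-1/2}\operatorname{dist}(\phi_H,V)+s^{1+d/2}m^{-3/2}.$$

Applying Lemma 11 to $QV+W$ completes the proof. ∎
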